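\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks
\newcommand{\En}{\mathcal{E}}
\newcommand{\Pc}{P_e^{\mathrm{c}}}
\newcommand{\Hc}{\hat H^{\mathrm{c}}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\Prb}{\mathrm{Pr}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Minimum Energy Signaling for an $N$ Sensor Gaussian MAC Network with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $N$ conditionally independent sensors that report over a Gaussian multiple access channel (MAC) with noise variance $N_0/2$, under expected energy constraints and with noiseless feedback. For a binary source and arbitrary sensors, we prove that any nonzero centralized error probability can be matched within a fixed factor $1+\delta$ at a total energy that depends neither on $N$ nor on the sensors. We then take finite-valued observations whose probabilities are bounded away from zero, and any fixed number of hypotheses. We determine the optimal error exponent for individual budgets that have a bounded sum and are at least inverse polynomial in $N$. The converse allows any bandwidth and any number of feedback rounds. When the centralized error of such a network is exponentially small in $N$, the total energy has a sharp threshold. Above it, the ratio of the optimal error to the centralized error tends to one. Below it, the ratio grows exponentially. For two equally likely hypotheses the threshold is at most $N_0/2$ for the entire network, and this constant is best possible. Without feedback, the same networks need a total energy linear in $N$.
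\end{abstract}

\begin{IEEEkeywords}
Distributed detection, multiple access channel, feedback, constellation design, energy allocation, error exponent, error probability.
\end{IEEEkeywords}

\section{Introduction}
A sensor network that watches for an event must deliver its evidence to a fusion center over a noisy channel, and its batteries pay for every transmission. The best it can hope for is the error probability of the centralized detector, which is handed all of the observations. This paper asks how much energy it takes to reach that error probability over a Gaussian MAC.

Sardellitti, Takahara and Alajaji~\cite{STA} found the one dimensional constellations that minimize the error probability of two binary sensors under individual average power constraints. Their optimal error approaches the centralized one as the noise vanishes, and the noisier sensor may do best by leaving some power unused. They proposed networks of $N$ sensors, and the balance between error probability and energy, for further study.

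For large networks, most results concern error exponents. Type-based and related superposition schemes remove the effect of channel noise on the exponent when the total energy grows with $N$~\cite{LS,CL}. For a fixed total energy, \cite{LED} and \cite{TD} optimize the exponents of particular one-shot mappings. The works \cite{BW} and \cite{BSW} treat stringent cost constraints in a different regime, where one or two sensors each hold many samples.

The value of feedback depends on the model. It does not improve the exponent in the two-message quantized architectures of~\cite{Tay}. It is used in~\cite{ZS} to control analog transmissions over a Gaussian MAC for change detection. On a single Gaussian link, it lets a message be sent without error at finite expected energy~\cite{PPV}. Applying that result to each sensor costs energy proportional to $N$, and it cannot be applied to the hypothesis itself, which no sensor knows. To our knowledge, the optimal tradeoff between energy and error for a Gaussian MAC network with feedback has not been determined.

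We show that with feedback the cost of centralized performance does not grow with the network. For a binary source this holds for arbitrary conditionally independent sensors. For finite-valued sensors with probabilities bounded away from zero, we find the optimal exponent at bounded total energy, and from it the exact energy at which the channel stops mattering. The main step is a converse for all interactive protocols. Its difficulty is that a sensor whose observation is almost known can use an enormous constellation at almost no cost. We show that few sensors can reach this state, and we extract from the others a fixed constellation whose performance bounds that of the protocol.

Several ingredients are classical. A tentative decision followed by a confirmation is due to Schalkwijk and Barron~\cite{SB} and Yamamoto and Itoh~\cite{YI}. Rare retransmissions at high energy appear in~\cite{Kramer,KLW}. Truncated log-likelihood ratios are controlled through the Hellinger distance in~\cite{CKMSU}, in the setting of private testing.

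Section~\ref{model} sets up the model. Section~\ref{summary} states the results and Section~\ref{proofs} proves them. Section~\ref{numerical} evaluates them for the binary symmetric sensors of~\cite{STA}, and Section~\ref{conclusions} discusses limitations and open questions.

\section{System Model}\label{model}
\subsection{Source and Sensors}
The source $H$ takes the value $j\in\{0,\dots,M-1\}$ with probability $p_j>0$. Given $H=j$, the observations $\bX=(X_1,\dots,X_N)$ are independent, with joint law $P_j=\prod_i P_{j,i}$. The sensors need not be identical. We write $\Prb_j$ and $E_j$ for probability and expectation given $H=j$. Logarithms are natural, $D$ is relative entropy, and $\chi^2(Q\|P)=\sum_x (Q(x)-P(x))^2/P(x)$.

Fix $\eta\in(0,\frac12)$. The network is \emph{regular} if the observations lie in a finite set $\mathcal X$ and $P_{j,i}(x)\ge\eta$ for all $i,j,x$. For a regular network, let
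\begin{align*}
\mu_{jk}(s)&\triangleq-\sum_i\ln\sum_x P_{j,i}(x)^{1-s}P_{k,i}(x)^s,\\
C&\triangleq\min_{j\ne k}\max_{0\le s\le1}\mu_{jk}(s).
\end{align*}
Thus $C$ is the Chernoff information of the whole network. The network is \emph{informative} if $C\ge\eta N$.

\subsection{Channel Model}
A protocol uses the channel any finite number $n$ of times. At time $t$ the fusion center receives
\begin{equation*}
R_t=\sum_{i=1}^N S_{i,t}+Z_t,\qquad S_{i,t}=f_{i,t}(X_i,W,R^{t-1}).
\end{equation*}
The $Z_t$ are independent Gaussian variables with mean zero and variance $N_0/2$, and $W$ is randomness shared by all parties. The noise, $W$ and $(H,\bX)$ are mutually independent. The past outputs $R^{t-1}$ reach the sensors through noiseless feedback, which is not charged. In a protocol \emph{without feedback}, $f_{i,t}$ does not depend on $R^{t-1}$.

The energy of Sensor $i$ is $E[\sum_t S_{i,t}^2]$. We impose either individual budgets $\En_1,\dots,\En_N$ on these energies, or a total budget $\En$ on their sum. The decision $\hat H$ is a function of $(W,R^n)$, and $P_e=\Prb(\hat H\ne H)$. The infimum of $P_e$ under the given budgets is $P_e^*$.

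\subsection{Maximum-a-Posteriori Detection}
Let $\pi_k=\Prb(H=k\mid\bX)$. The centralized decision $\Hc$ maximizes $\pi_k$, and its error probability is $\Pc$. Since $\hat H$ is independent of $H$ given $\bX$, every protocol satisfies
\begin{equation}\label{excess}
P_e-\Pc=E\big[\pi_{\Hc}-\pi_{\hat H}\big]\ge0 .
\end{equation}

\section{Summary of Main Results}\label{summary}
The first result holds for every $N$ and for arbitrary observation spaces.

\begin{theorem}\label{universal}
There is an absolute constant $K$ with the following property. Let $M=2$, $\Pc>0$, $0<\delta\le1$ and $\lambda=\ln\frac{1}{\delta p_0p_1}$. Then some protocol has $P_e\le(1+\delta)\Pc$ and total energy at most $K\lambda^6\delta^{-2}N_0$. If $\Pc\le e^{-K\lambda^2}$, total energy $KN_0$ suffices.
\end{theorem}

The remaining results concern regular networks with large $N$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $M$, the priors, $\eta$, and the constants named in each statement.

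A \emph{constellation} $\bc=(c_1,\dots,c_N)$ consists of maps $c_i:\mathcal X\to\mathbb R^d$, for any $d$. It is \emph{centered at $j$} if $E_j[c_i(X_i)]=0$ for all $i$. Define
\begin{equation}\label{Vdef}
V_k(\bc)\triangleq\min_Q\bigg\{D(Q\|P_k)+\frac1{N_0}\Big\|\sum_iE_{Q_i}[c_i]\Big\|^2\bigg\},
\end{equation}
where $Q=\prod_iQ_i$ ranges over product laws, and
\begin{equation}\label{Fdef}
F=F(\En_1,\dots,\En_N)\triangleq\max_{\bc^0,\dots,\bc^{M-1}}\ \min_{j\ne k}V_k(\bc^j).
\end{equation}
In this maximum, $\bc^j$ is centered at $j$ and
\begin{equation}\label{feasible}
\sum_jp_jE_j\|c_i^j(X_i)\|^2\le\En_i\quad\text{for all }i.
\end{equation}

\begin{theorem}\label{exponent}
Let the network be regular, let $B$ be a constant, and suppose $\sum_i\En_i\le BN_0$. Then
\begin{equation}\label{lower}
P_e^*\ge\max\big\{\Pc,\ e^{-F-O(N/\ln N)}\big\}.
\end{equation}
If also $\En_i\ge N^{-B}N_0$ for all $i$, then
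\begin{equation}\label{upper}
P_e^*\le\big(1+O(1/N)\big)\Pc+e^{-F+O(N^{3/4})}.
\end{equation}
The upper bound needs only $M^2+M-1$ channel uses and two feedback messages: one hypothesis and one bit.
\end{theorem}

Under both assumptions, $\ln(1/P_e^*)=\min\{\ln(1/\Pc),F\}+o(N)$. For a total budget, let $\bar F(\En)$ be the maximum of $F$ over all allocations with $\sum_i\En_i\le\En$, and define
\begin{equation*}
\En^*\triangleq\min\{\En:\bar F(\En)\ge C\}.
\end{equation*}

\begin{theorem}\label{threshold}
Let the network be regular and informative, and fix $\gamma\in(0,1]$.
\begin{enumerate}
\item If $\En\ge\En^*+\gamma N_0$, then $P_e^*/\Pc=1+O(1/N)$.
\item If $\En\le\En^*-\gamma N_0$, then $P_e^*/\Pc\ge e^{\Omega(N)}$.
\item $\En^*\le N_0\sum_{j<k}\max(p_j,p_k)$. For equal priors this is $(M-1)N_0/2$. For two equally likely hypotheses, no bound smaller than $N_0/2$ holds for all $\eta$.
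\end{enumerate}
\end{theorem}

For a binary source the threshold has a simple form. Let
\begin{equation*}
\Psi_{jk}(u)\triangleq\sum_i\min_{Q_i}\big\{D(Q_i\|P_{k,i})+u\,\chi^2(Q_i\|P_{j,i})\big\},
\end{equation*}
and let $u_j$ be the least $u\ge0$ with $\Psi_{j,1-j}(u)\ge C$. Then
\begin{equation}\label{binaryThreshold}
\En^*=(p_0u_0+p_1u_1)N_0 .
\end{equation}

A constant energy requires both feedback and the averaging in the energy constraints.

\begin{theorem}\label{nofeedback}
Let the network be regular and informative, and fix $\rho>1$. Allow only protocols without feedback, or only protocols with $\sum_tS_{i,t}^2\le\En_i$ almost surely for all $i$. In either class, the least $\sum_i\En_i$ that permits $P_e\le\rho\Pc$ is $\Theta(N)N_0$.
\end{theorem}

Table~\ref{regimes} collects the three regimes.

\begin{table}[htbp]
\caption{Regimes of a Regular Informative Network}
\label{regimes}
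\centering
\begin{tabular}{||c|c||c||}
\hline\hline
Feedback & Total energy & $P_e^*/\Pc$\\ \hline\hline
\rule{0pt}{2.6ex}Yes & $\En\ge\En^*+\gamma N_0$ & $1+O(1/N)$\\ \hline
\rule{0pt}{2.6ex}Yes & $\En\le\En^*-\gamma N_0$ & $e^{\Omega(N)}$\\ \hline
\rule{0pt}{2.6ex}No & $\En=o(N)N_0$ & tends to $\infty$\\ \hline\hline
\end{tabular}
\end{table}

\section{Proof of Main Results}\label{proofs}
Propositions~\ref{noisyMAP} and~\ref{dual} are used throughout. Propositions~\ref{info} and~\ref{exposed} limit what a protocol can learn about individual sensors, which leads to the converse in Theorem~\ref{exponent}. A three phase protocol then gives the matching bound. Propositions~\ref{central} and~\ref{psi} turn these bounds into Theorem~\ref{threshold}. Theorems~\ref{nofeedback} and~\ref{universal} are proved last.

By scaling the signals, we take $N_0=2$ in all proofs. Then $\Prb(Z_t\ge y)\le e^{-y^2/2}$ for $y\ge0$.

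\begin{proposition}\label{noisyMAP}
Let $\xi$ be a zero mean Gaussian vector independent of $(H,\bX)$, with $\mathrm{Var}(\xi_k-\xi_l)\le\delta^2\le1$ for all $k,l$. The rule that maximizes $\ln\pi_k+\xi_k$ has error probability at most $(1+3\delta)\Pc$.
\end{proposition}
\begin{IEEEproof}
Fix $\bX$ and $k\ne\Hc$. If $\pi_k=0$, then $k$ is never chosen. Otherwise write $\pi_{\Hc}=\pi_ke^{\delta y}$ with $y\ge0$. The rule chooses $k$ with probability at most $e^{-y^2/2}$, so the contribution of $k$ to~\eqref{excess} is at most
\begin{equation*}
\pi_k(e^{\delta y}-1)e^{-y^2/2}\le\pi_k\,\delta ye^{y-y^2/2}\le3\delta\pi_k .
\end{equation*}
Finally, $E[\sum_{k\ne\Hc}\pi_k]=\Pc$.
\end{IEEEproof}

We will use the first order condition for convex minimization in the following form. If $h$ is convex and differentiable in $(Q_1,\dots,Q_N)$, then $Q^\star$ minimizes $D(Q\|P_k)+h(Q)$ if and only if it minimizes the same expression with $h$ replaced by its linearization at $Q^\star$.

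\begin{proposition}\label{dual}
In a regular network, let $\bc$ be centered at $j$ and let $T=\sum_ic_i(X_i)$. Then
\begin{equation}\label{dualForm}
V_k(\bc)=\max_\theta\Big\{-\ln E_k\big[e^{-\langle\theta,T\rangle}\big]-\tfrac12\|\theta\|^2\Big\},
\end{equation}
with a maximizer satisfying $\frac12\|\theta\|^2\le V_k(\bc)\le N\ln(1/\eta)$. The maximum in~\eqref{Fdef} is attained with $d=M-1$. The functions $F$ and $\bar F$ are nonnegative, nondecreasing and concave.
\end{proposition}
\begin{IEEEproof}
The Gibbs variational formula, applied to each sensor, gives
\begin{equation}\label{gibbs}
\min_Q\big\{D(Q\|P_k)+\langle\theta,E_QT\rangle\big\}=-\ln E_k\big[e^{-\langle\theta,T\rangle}\big].
\end{equation}
Since $\frac12\|y\|^2\ge\langle\theta,y\rangle-\frac12\|\theta\|^2$, the left side of~\eqref{dualForm} is at least the right side. Let $Q^\star$ attain~\eqref{Vdef} and put $\theta=E_{Q^\star}T$. By the first order condition $Q^\star$ also attains~\eqref{gibbs}, which gives equality. The two bounds follow by evaluating~\eqref{Vdef} at $Q^\star$ and at $P_j$.

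Problem~\eqref{Fdef} depends only on the Gram matrices of the constellations. These range over a compact set, so the maximum is attained. Projecting $\bc^j$ onto the span of its $M-1$ maximizers $\theta$ does not increase any energy. By~\eqref{dualForm}, it does not decrease any $V_k(\bc^j)$ with $k\ne j$.

For concavity, place $\sqrt\alpha\,\bc$ and $\sqrt{1-\alpha}\,\bc'$ in orthogonal coordinates. The energies combine linearly, and by~\eqref{Vdef} the value is at least $\alpha V_k(\bc)+(1-\alpha)V_k(\bc')$. The other two properties are immediate.
\end{IEEEproof}

\subsection{Converse for Theorem~\ref{exponent}}
Fix a protocol that meets the budgets, and fix a hypothesis $j$. In this subsection, probabilities and mutual informations are conditioned on $H=j$ unless marked otherwise. Let $Y=(W,R^n)$ and $e_i=E_j[\sum_tS_{i,t}^2]$. Note that $\sum_ie_i=O(1)$.

\begin{proposition}\label{info}
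$\sum_iI(X_i;Y)\le I(\bX;Y)\le\frac12\sum_ie_i$.
\end{proposition}
\begin{IEEEproof}
Let $\bX_{-i}$ denote the observations other than $X_i$. Independence and the chain rule give
\begin{equation*}
\sum_iI(X_i;Y)\le I(\bX;Y)\le\sum_iI(X_i;Y\mid\bX_{-i}).
\end{equation*}
We now use the usual single user bound for a MAC with feedback~\cite{Ozarow}. Given $(\bX_{-i},W,R^{t-1})$, the other inputs are known, so $R_t$ is equivalent to $S_{i,t}+Z_t$. Comparing with the law of $Z_t$ gives $I(X_i;R_t\mid\bX_{-i},W,R^{t-1})\le\frac12E_j[S_{i,t}^2]$. Sum over $t$ and $i$.
\end{IEEEproof}

Put $\kappa=N^{-1/8}$. Let $\tau_i$ be the first time $t$ at which
\begin{equation*}
\Prb_j(X_i=x\mid W,R^t)<(1-\kappa)P_{j,i}(x)\quad\text{for some }x,
\end{equation*}
with $\tau_i=\infty$ if there is no such time. We call the sensors in $A=\{i:\tau_i\le n\}$ \emph{exposed}. Suppressing the arguments $(W,R^{t-1})$, define
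\begin{equation*}
g_{i,t}(x)=\Big(f_{i,t}(x)-\sum_{x'}P_{j,i}(x')f_{i,t}(x')\Big)\mathbf 1\{t\le\tau_i\}.
\end{equation*}
Let $G$ be the matrix with entry $g_{i,t}(x)$ in row $t$ and column $(i,x)$, and let $\|G\|$ be its Frobenius norm. Row $t$ is a function of $(W,R^{t-1})$. For a product law $Q$, let $[Q]$ be the column vector with entries $Q_i(x)$. Let $[\bx]$ be this vector for the point mass at $\bx$, and let $Z=(Z_1,\dots,Z_n)^{\mathsf T}$.

\begin{proposition}\label{exposed}
For every $i$,
\begin{equation}\label{nominal}
(1-\kappa)E_j\Big[\sum_{t,x}P_{j,i}(x)g_{i,t}(x)^2\Big]\le e_i .
\end{equation}
Moreover, with probability $1-O(1/\ln N)$,
\begin{equation}\label{good}
\begin{aligned}
\|G\|^2&\le N^{1/4},&\|G^{\mathsf T}Z\|^2&\le N^{1/4},\\
|A|&\le N^{1/2},&\|G[\bX]\|^2&\le N^{1/2}.
\end{aligned}
\end{equation}
\end{proposition}
\begin{IEEEproof}
On $\{t\le\tau_i\}$, the posterior of $X_i$ at time $t-1$ is at least $(1-\kappa)P_{j,i}$. Centering reduces a second moment, so
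\begin{equation*}
E_j[S_{i,t}^2\mid W,R^{t-1}]\ge(1-\kappa)\sum_xP_{j,i}(x)g_{i,t}(x)^2 .
\end{equation*}
This proves~\eqref{nominal}, and regularity then gives $E_j\|G\|^2=O(1)$. The terms $g_{i,t}(x)Z_t$ are martingale differences in $t$, so $E_j\|G^{\mathsf T}Z\|^2=E_j\|G\|^2$.

The relative entropy between the posterior of $X_i$ and $P_{j,i}$ is a bounded submartingale with final mean $I(X_i;Y)$. If $i\in A$, its value at time $\tau_i$ is at least $2\kappa^2\eta^2$ by Pinsker's inequality. Optional stopping gives $2\kappa^2\eta^2\Prb_j(i\in A)\le I(X_i;Y)$. Proposition~\ref{info} now yields $E_j|A|=O(N^{1/4})$. By Markov's inequality, each of the first three bounds in~\eqref{good} fails with probability $O(N^{-1/4})$.

For the last bound, let $\bar\bX\sim P_j$ be independent of $Y$. The $g_{i,t}$ are centered, so~\eqref{nominal} gives $E_j\|G[\bar\bX]\|^2=O(1)$. With $\bar\bX$ in place of $\bX$, the bound therefore fails with probability $\bar q=O(N^{-1/2})$. If $q$ is the true failure probability, data processing gives
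\begin{equation*}
q\ln(1/\bar q)-\ln2\le I(\bX;Y)=O(1).
\end{equation*}
Hence $q=O(1/\ln N)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of~\eqref{lower}]
Let $\Lambda=\ln(1/P_e)$. Since $P_e\ge\Pc\ge\eta^N\min_kp_k$, we have $\Lambda=O(N)$. We must show $\Lambda\le F+O(N/\ln N)$, and we may assume $\Lambda\ge\sqrt N$.

Given $W$, let $\varphi(r^n|\bx)$ be the output density when the observations are $\bx$, and let $\varphi_k(r^n)=\sum_\bx P_k(\bx)\varphi(r^n|\bx)$. For $k\ne j$ and $y>0$, integrating over the outputs that lead to $\hat H=j$ gives
\begin{align*}
\Prb_j\big(\hat H=j,\ \varphi(R^n|\bX)<y\,\varphi_k(R^n)\big)
&\le y\,\Prb_k(\hat H=j)\\&\le yP_e/p_k .
\end{align*}
Take $y=e^{\Lambda-\sqrt N}$, and note that $\Prb_j(\hat H\ne j)\le P_e/p_j$. We obtain an event $\mathcal G$ of probability $1-O(1/\ln N)$ on which~\eqref{good} holds and
\begin{equation}\label{evidence}
\ln\frac{\varphi(R^n|\bX)}{\varphi_k(R^n)}\ge\Lambda-\sqrt N\quad\text{for all }k\ne j.
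\end{equation}

Fix an outcome in $\mathcal G$, a hypothesis $k\ne j$ and a product law $Q$. Form $Q'$ from $Q$ by replacing $Q_i$ with the point mass at $X_i$ for each $i\in A$. Any $\bx'$ in the support of $Q'$ agrees with $\bX$ on $A$. For the other sensors, differences of $f_{i,t}$ equal differences of $g_{i,t}$. Thus the noise that would produce the same outputs from $\bx'$ is $Z+G([\bX]-[\bx'])$, and
\begin{equation*}
\ln\frac{\varphi(R^n|\bX)}{\varphi(R^n|\bx')}=\tfrac12\big\|Z+G([\bX]-[\bx'])\big\|^2-\tfrac12\|Z\|^2 .
\end{equation*}
By Jensen's inequality,
\begin{equation*}
\ln\varphi_k(R^n)\ge\sum_{\bx'}Q'(\bx')\ln\varphi(R^n|\bx')-D(Q'\|P_k).
\end{equation*}
Under the product law $Q'$, the variances of the entries of $G[\bx']$ sum to at most $\|G\|^2$. With $v=[\bX]-[Q']$, the left side of~\eqref{evidence} is therefore at most
\begin{equation*}
D(Q'\|P_k)+\langle G^{\mathsf T}Z,v\rangle+\tfrac12\|Gv\|^2+\tfrac12\|G\|^2 .
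\end{equation*}
We have $\|v\|^2\le2N$ and $\|[Q']-[Q]\|^2\le2|A|$. So~\eqref{good} gives
\begin{align*}
D(Q'\|P_k)&\le D(Q\|P_k)+N^{1/2}\ln(1/\eta),\\
\langle G^{\mathsf T}Z,v\rangle&\le\sqrt2\,N^{5/8},\\
\|Gv\|&\le\|G[Q]\|+N^{1/4}+\sqrt2\,N^{3/8}.
\end{align*}
Using $(a+b)^2\le(1+\kappa)a^2+(1+1/\kappa)b^2$, we conclude that
\begin{equation}\label{pathwise}
\Lambda\le D(Q\|P_k)+\frac{1+\kappa}2\|G[Q]\|^2+O(N^{7/8})
\end{equation}
on $\mathcal G$, for all $Q$ and all $k\ne j$.

Now choose vectors $c_i^j(x)$ whose Gram matrix is
\begin{equation*}
\Sigma=(1-\kappa)E_j\big[G^{\mathsf T}G\,\mathbf 1_{\mathcal G}\big].
\end{equation*}
Each $g_{i,t}$ is centered, so $\bc^j$ is centered at $j$. By~\eqref{nominal}, $E_j\|c_i^j(X_i)\|^2\le e_i$. Multiply~\eqref{pathwise} by $\frac{1-\kappa}{1+\kappa}\mathbf 1_{\mathcal G}$ and take expectations. Since $\Lambda=O(N)$ and $D\ge0$, this gives
\begin{equation*}
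\Lambda\le D(Q\|P_k)+\tfrac12[Q]^{\mathsf T}\Sigma[Q]+O(N/\ln N).
\end{equation*}
Minimizing over $Q$ yields $\Lambda\le V_k(\bc^j)+O(N/\ln N)$. Repeat the construction for every $j$. The resulting constellations satisfy~\eqref{feasible}, because the protocol meets the budgets. Hence $\Lambda\le F+O(N/\ln N)$.
\end{IEEEproof}

\subsection{Achievability for Theorem~\ref{exponent}}\label{achieve}
\begin{IEEEproof}[Proof of~\eqref{upper}]
Let $F'$ be the value of~\eqref{Fdef} for the reduced budgets $(1-N^{-1/4})\En_i$. Proposition~\ref{dual} gives $F'\ge F-O(N^{3/4})$. The claim is trivial if $F'<N^{2/3}$, so assume otherwise. Take optimal constellations $\bc^j$ in $\mathbb R^{M-1}$ for the reduced budgets. Let $T^j=\sum_ic_i^j(X_i)$, and let $\theta_{jk}$ be the maximizer for $V_k(\bc^j)$ given by Proposition~\ref{dual}.

Regularity gives $\|c_i^j(x)\|^2\le\En_i/(p_j\eta)$, and these bounds have sum $O(1)$. Hoeffding's lemma then gives the following tail bound under each hypothesis. The component of $(T^0,\dots,T^{M-1})$ along any unit vector, with or without channel noise added, exceeds its mean by $y$ with probability $e^{-\Omega(y^2)}$.

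We draw the noise for all three phases in advance, so that each test below is defined whether or not it is run.

\emph{Phase 1 (tentative decision).} Sensor $i$ sends $N^{-1/6}(c_i^0(X_i),\dots,c_i^{M-1}(X_i))$. The fusion center announces the hypothesis whose conditional mean is closest to the received vector. Taking $Q=P_k$ in~\eqref{Vdef} gives $\|E_kT^j\|^2\ge2F'$, while $E_jT^j=0$. The means are thus at least $N^{1/6}$ apart, and the announcement is wrong with probability $e^{-\Omega(N^{1/3})}$.

\emph{Phase 2 (confirmation).} If $j$ was announced, Sensor $i$ sends $c_i^j(X_i)$ and the fusion center receives $T^j+Z$. It accepts $j$ if
\begin{equation*}
\langle\theta_{jk},T^j+Z\rangle\le N^{2/3}\quad\text{for all }k\ne j,
\end{equation*}
and announces whether it has done so. Since $\|\theta_{jk}\|^2=O(N)$, this test fails under $H=j$ with probability $e^{-\Omega(N^{1/3})}$. Under $H=k\ne j$, equation~\eqref{dualForm} gives
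\begin{equation*}
E_k\big[e^{-\langle\theta_{jk},T^j+Z\rangle}\big]=e^{-V_k(\bc^j)}\le e^{-F'} .
\end{equation*}
So the test is passed under $H=k$ with probability at most $e^{N^{2/3}-F'}$.

\emph{Phase 3 (retransmission).} After an acceptance the sensors stay silent. Otherwise Sensor $i$ sends the $M$ numbers $a\ln P_{k,i}(X_i)$, with $a=N$. The fusion center divides output $k$ by $a$, adds $\ln p_k$, and chooses the largest result. By Proposition~\ref{noisyMAP}, this rule has error probability at most $(1+3\sqrt2/a)\Pc$.

A union bound gives $P_e\le(1+O(1/N))\Pc+Me^{N^{2/3}-F'}$, as required. It remains to check the energy of Sensor $i$. Phase 1 costs $O(N^{-1/3})\En_i$. Phase 2 after a correct announcement costs at most $(1-N^{-1/4})\En_i$. All other transmissions cost $O(N^2)e^{-\Omega(N^{1/3})}$. Since $\En_i\ge N^{-B}N_0$, the sum is at most $\En_i$ for large $N$.
\end{IEEEproof}

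\subsection{The Energy Threshold}
Let $s_0=\eta/\ln(1/\eta)$, and let $\mu_{jk,i}$ be the term of Sensor $i$ in $\mu_{jk}$. The next estimate is of the standard Bahadur--Rao type~\cite{BR}.

\begin{proposition}\label{central}
Let the network be regular and informative, let $j\ne k$, and let $s$ maximize $\mu_{jk}$. Then $s_0\le s\le1-s_0$. For any set $J$ of $m$ sensors, and $N$ large in terms of $m$,
\begin{multline*}
\sum_{\bx_{J^c}}\min\{P_j(\bx_{J^c}),P_k(\bx_{J^c})\}\\
=\Theta(N^{-1/2})\exp\Big(-\sum_{i\notin J}\mu_{jk,i}(s)\Big),
\end{multline*}
with constants independent of $m$. In particular, $\Pc=\Theta(N^{-1/2}e^{-C})$.
\end{proposition}
\begin{IEEEproof}
The proof is in Appendix~\ref{appCentral}.
\end{IEEEproof}

\begin{proposition}\label{psi}
In a regular network, the maximum of $V_k(\bc)$ over constellations centered at $j$ with $\sum_iE_j\|c_i(X_i)\|^2\le uN_0$ is $\Psi_{jk}(u)$.
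\end{proposition}
\begin{IEEEproof}
Centering gives $E_{Q_i}[c_i]=E_j[(Q_i/P_{j,i}-1)c_i]$. By the Cauchy--Schwarz inequality,
\begin{equation*}
\frac1{N_0}\Big\|\sum_iE_{Q_i}[c_i]\Big\|^2\le u\sum_i\chi^2(Q_i\|P_{j,i}),
\end{equation*}
so $V_k(\bc)\le\Psi_{jk}(u)$.

Let $Q^\star$ attain $\Psi_{jk}(u)$. Put $r_i=Q_i^\star/P_{j,i}-1$ and $\Xi=\sum_iE_j[r_i^2]$. Take $c_i=\sqrt{uN_0/\Xi}\,r_i$, or $c_i=0$ if $\Xi=0$. At $Q^\star$, both sides of the displayed inequality have value $u\Xi$ and gradient $(2ur_i)_i$. By the first order condition, $Q^\star$ attains~\eqref{Vdef}. Hence $V_k(\bc)=\Psi_{jk}(u)$.
\end{IEEEproof}

For $M=2$, this proposition gives~\eqref{binaryThreshold} directly.

\begin{IEEEproof}[Proof of Theorem~\ref{threshold}]
We use $\chi^2\ge D$ and the standard identity
\begin{equation*}
\mu_{jk}(s)=\min_Q\big\{(1-s)D(Q\|P_j)+sD(Q\|P_k)\big\}.
\end{equation*}
If $s=s_{jk}$ maximizes $\mu_{jk}$, these imply
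\begin{align}
\Psi_{jk}(1-s)&\ge\mu_{jk}(s)\ge C,\label{half}\\
\Psi_{jk}(1)&\ge\mu_{jk}(s)+\mu_{jk}(1-s)\ge(1+s_0)C.\label{margin}
\end{align}
For the last step, $\mu_{jk}$ is concave and vanishes at $0$ and $1$, so $\mu_{jk}(1-s)\ge\min(s,1-s)\mu_{jk}(s)$.

Build $\bc^j$ from one coordinate for each $k\ne j$, using Proposition~\ref{psi} with $u=1-s_{jk}$. By~\eqref{half}, every $V_k(\bc^j)$ is at least $C$. Since $s_{kj}=1-s_{jk}$,
\begin{equation*}
\En^*\le N_0\sum_{j<k}\big(p_j(1-s_{jk})+p_ks_{jk}\big),
\end{equation*}
which gives the bound in Statement 3.

To see that $N_0/2$ is best possible, take identical sensors that are Bernoulli$(q_j)$ under $H=j$. The choice $Q=P_1$ in $\Psi_{01}$ shows that
\begin{equation*}
u_0\ge\frac{C}{N\chi^2(P_{1,1}\|P_{0,1})}.
\end{equation*}
Let $q_1\to0$. Then $\chi^2(P_{1,1}\|P_{0,1})\to q_0/(1-q_0)$, and $\mu_{01}(s)/N\to-(1-s)\ln(1-q_0)$ for each $s>0$. Thus $\liminf u_0\ge1-q_0$. Now let $q_0\to0$ and apply~\eqref{binaryThreshold}.

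For Statements 1 and 2, use the same construction with $u=1$. By~\eqref{margin}, $\bar F((M-1)N_0)\ge(1+s_0)C$. Put $\alpha=\gamma/(2M-2)$. Concavity and monotonicity give, for every $\En\ge0$,
\begin{equation}\label{mix}
\bar F(\En+\gamma N_0/2)\ge(1-\alpha)\bar F(\En)+\alpha(1+s_0)C .
\end{equation}

At $\En=\En^*$, this provides an allocation of $\En^*+\gamma N_0/2$ with $F\ge C+\Omega(N)$. Spread a further $\gamma N_0/2$ evenly over the sensors. Then~\eqref{upper} applies with $B=M$, and Proposition~\ref{central} gives Statement 1.

If $\En\le\En^*-\gamma N_0$, the left side of~\eqref{mix} is less than $C$. Hence $\bar F(\En)\le C-\alpha s_0C=C-\Omega(N)$. The bound~\eqref{lower} is uniform over allocations, so it gives Statement 2 together with Proposition~\ref{central}.
\end{IEEEproof}

\subsection{Signaling Without Feedback}
\begin{IEEEproof}[Proof of Theorem~\ref{nofeedback}]
Phase 3 of Section~\ref{achieve}, run alone with a large constant $a$, belongs to both classes and uses total energy $O(N)$.

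For the converse, put $\En=\sum_i\En_i$, and choose $j,k$ and a maximizer $s$ with $\mu_{jk}(s)=C$. Each $\mu_{jk,i}(s)$ is at most $\ln(1/\eta)$, and their sum is at least $\eta N$. So at least $s_0N/2$ sensors have $\mu_{jk,i}(s)\ge\eta/2$. For a constant $m$, let $J$ consist of the $m$ such sensors with the smallest budgets. Then $\sum_{i\in J}\En_i\le2m\En/(s_0N)$.

In either class, for all $i$, $x$ and $\bx$,
\begin{equation*}
E\Big[\sum_tf_{i,t}(x,W,R^{t-1})^2\,\Big|\,\bX=\bx\Big]\le\En_i/\eta .
\end{equation*}
Without feedback, this holds because $\Prb(X_i=x)\ge\eta$. With almost sure constraints, it holds because all conditional laws of $(W,R^n)$ given $\bX$ have the same null sets.

Suppose $\bx$ and $\bx'$ agree outside $J$. The relative entropy between the corresponding laws of $(W,R^n)$ is
\begin{multline*}
\frac12E\bigg[\sum_t\Big(\sum_{i\in J}\big(f_{i,t}(x_i)-f_{i,t}(x_i')\big)\Big)^2\,\bigg|\,\bX=\bx\bigg]\\
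\le\frac{2m}\eta\sum_{i\in J}\En_i\le\frac{4m^2\En}{\eta s_0N}.
\end{multline*}
If $\En\le\eta s_0N/(8m^2)$, Pinsker's inequality puts these laws within total variation distance $\frac12$. Given $\bX_{J^c}=\bx_{J^c}$, the error probabilities under $H=j$ and $H=k$ then sum to at least $\frac12$. By Proposition~\ref{central},
\begin{align*}
P_e&\ge\tfrac12\min(p_j,p_k)\sum_{\bx_{J^c}}\min\{P_j(\bx_{J^c}),P_k(\bx_{J^c})\}\\
&\ge\Omega(e^{m\eta/2})\Pc .
\end{align*}
The implied constant does not depend on $m$, so a large enough $m$ gives $P_e>\rho\Pc$.
\end{IEEEproof}

\subsection{Arbitrary Sensors}
Now let $M=2$ and $\Pc>0$, and drop the regularity assumption. All implied constants in this subsection are absolute. Let $\ell_i\in[-\infty,\infty]$ be the log-likelihood ratio of $H=1$ to $H=0$ at Sensor $i$. Define
\begin{align*}
b_i&=-\ln\int\sqrt{dP_{0,i}\,dP_{1,i}},&b&=\sum_ib_i,\\
\phi_i&=\max\{\ell_i/2+b_i,\,-\ln4\},&h_i&=\tanh(\ell_i/2).
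\end{align*}
Each $b_i$ is finite because $\Pc>0$.

\begin{proposition}\label{moments}
We have $\Pc\ge p_0p_1e^{-2b}$. For all $i$ and $j$,
\begin{gather}
E_j[\min(\ell_i^2,1)]\le14b_i,\label{m1}\\
E_0[e^{\phi_i}]\le e^{b_i/2},\qquad E_0[\phi_i^2]\le16b_i,\label{m2}\\
E_1h_i=-E_0h_i=\frac{E_0h_i^2+E_1h_i^2}2\ge\frac{b_i}{1+b_i}.\label{m3}
\end{gather}
\end{proposition}
\begin{IEEEproof}
The proof is in Appendix~\ref{appMoments}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{universal}]
It suffices to obtain $P_e\le(1+O(\delta))\Pc$ and then rescale $\delta$. Put $L=2b+\lambda$, so that $L\ge\ln4$ and $e^{-L}\le\delta\Pc$. Let $\Gamma=\sum_i\min(\ell_i^2,4L^2)$. By~\eqref{m1} and conditional independence,
\begin{equation}\label{gammaMoments}
E_j\Gamma=O(L^3),\quad E_j\Gamma^2\le(E_j\Gamma)^2+4L^2E_j\Gamma=O(L^6).
\end{equation}
A change of measure and~\eqref{m1} also give
\begin{equation}\label{mislead}
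\sum_i\Prb_0(\ell_i>2L)\le14be^{-2L}\le3e^{-L},
\end{equation}
and likewise for $\sum_i\Prb_1(\ell_i<-2L)$.

An \emph{upper alarm} is one channel use in which the sensors with $\ell_i>2L$ send $\sqrt{8L}$ and the others send $0$. It is heard if the output exceeds $\sqrt{2L}$. For any $\bX$, it reports whether such a sensor exists, with error probability at most $e^{-L}$. Its energy is at most $2\Gamma$. A \emph{lower alarm} does the same for $\ell_i<-2L$.

\emph{Retransmission.} We describe the last phase first. Run both alarms. In a third channel use, the sensors with $|\ell_i|\le2L$ send $\ell_i/\delta$, and the output is $R$. Decide $1$ if the upper alarm is heard, and otherwise decide $0$ if the lower alarm is heard. If neither is heard, decide by the sign of $\delta R+\ln(p_1/p_0)$.

An error requires a misread alarm, one of the events in~\eqref{mislead} or its counterpart, or an error of the rule in Proposition~\ref{noisyMAP}. So this phase alone has error probability at most $(1+3\delta)\Pc+5e^{-L}\le(1+8\delta)\Pc$. Its energy is $O(\Gamma/\delta^2)$.

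Let $K_0$ be a large absolute constant. If $b\le K_0\lambda^2$, we run only this phase, at expected energy $O(\lambda^6\delta^{-2})$. For large $K$, the condition $\Pc\le e^{-K\lambda^2}$ forces $b>K_0\lambda^2$. It therefore remains to achieve energy $O(1)$ when $b>K_0\lambda^2$. Put $\nu=2\ln(L^3/\delta^2)$. For large $K_0$ we have
\begin{equation*}
b\ge8\lambda,\qquad L\le3b,\qquad b\ge10\nu(1+\nu).
\end{equation*}

\emph{Tentative decision.} We obtain error probability at most $2e^{-\nu}$ at energy $O(1)$.

Suppose first that some $b_i\ge\nu$. The bit $\mathbf 1\{\ell_i>0\}$ differs from $H$ with probability at most $e^{-b_i}$. Sensor $i$ conveys this bit by repeated correction, in the manner of~\cite{Kramer}. At step $t$ it sends $t$ if the fusion center's current estimate of the bit is wrong, and $0$ otherwise. The estimate is flipped if the output exceeds $t/2$. After step $t$ the estimate is wrong with probability at most $e^{-t^2/8}$. So $\lceil\sqrt{8\nu}\rceil$ steps suffice, at energy at most $\sum_{t\ge1}t^2e^{-(t-1)^2/8}=O(1)$.

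If all $b_i<\nu$, then~\eqref{m3} gives $\Delta\triangleq\sum_iE_1h_i\ge b/(1+\nu)\ge10\nu$. The sensors send $h_i/\sqrt\Delta$, at total energy at most $2$, and the fusion center takes the sign of the output. Since $e^y\le1+y+y^2$ for $|y|\le1$, the error probability under $H=0$ is at most
\begin{equation*}
E_0\big[e^{(\sum_ih_i+\sqrt\Delta Z)/5}\big]\le e^{\Delta(-\frac15+\frac2{25}+\frac1{50})}\le e^{-\nu}.
\end{equation*}
The case $H=1$ is symmetric.

\emph{Confirmation.} Suppose the tentative decision is $0$. For the decision $1$, exchange the roles of the hypotheses. Run the upper alarm. Then let the sensors with $\ell_i\le2L$ send $a\phi_i$, where $a^2=512L/b^2=O(1/b)$. Accept $0$ if the alarm is not heard and the second output is at most $7ab/8$. Otherwise run the retransmission phase.

Fix observations with $\Hc=1$, so that $\sum_i\ell_i\ge-\lambda$. If some $\ell_i>2L$, acceptance requires a missed alarm. If not, then $\sum_i\phi_i\ge b-\lambda/2\ge15b/16$, and acceptance requires a noise sample of at most $-ab/16$. Either event has probability at most $e^{-L}$. So, except with probability $O(e^{-L})$, the final decision is either $\Hc$ or the decision that the retransmission phase would give. By~\eqref{excess},
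\begin{equation*}
P_e-\Pc\le O(e^{-L})+8\delta\Pc=O(\delta)\Pc .
\end{equation*}

\emph{Energy.} Under $H=0$, confirming $0$ costs at most $24Le^{-L}+16a^2b=O(1)$, by~\eqref{mislead} and~\eqref{m2}. The alarm is heard with probability at most $4e^{-L}$. Since $\phi_i>0$ when $\ell_i>2L$, any other rejection requires $\sum_i\phi_i>3b/4$ or a noise sample above $ab/8$. By~\eqref{m2}, these have probabilities at most $e^{-b/4}$ and $e^{-4L}$. The same bounds hold for confirming $1$ under $H=1$.

Hence the event that the tentative decision is wrong or rejected has probability $O(e^{-\nu})$. For $\ell_i\le2L$ we have $|\phi_i|\le\min(|\ell_i|/2,L)+b_i$, so the last two phases never cost more than $O(\Gamma/\delta^2+L^2)$. By the Cauchy--Schwarz inequality and~\eqref{gammaMoments}, that event adds $O(L^3\delta^{-2}e^{-\nu/2})=O(1)$ to the expected energy.
\end{IEEEproof}

\section{Examples and Numerical Results}\label{numerical}
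We specialize to the sensors of~\cite{STA}. The source is binary, and Sensor $i$ observes it through a binary symmetric channel with crossover probability $\epsilon_i\in(0,\frac12)$.

\subsection{Constellation Design Under Individual Budgets}
By symmetry and the concavity argument of Proposition~\ref{dual}, both hypotheses can be given the same energies. One dimension suffices, so the confirmation constellations have the form
\begin{equation*}
c_i^j(x)=d_i\big(\mathbf 1\{x\ne j\}-\epsilon_i\big),\qquad d_i^2\epsilon_i(1-\epsilon_i)\le\En_i .
\end{equation*}
Let $\psi_i(y)=-\epsilon_iy-\ln\big(\epsilon_i+(1-\epsilon_i)e^{-y}\big)$. This function is concave and peaks at $y=2\ln\frac{1-\epsilon_i}{\epsilon_i}$. For general $N_0$, formula~\eqref{dualForm} therefore gives
\begin{align*}
F&=\sup_{\theta>0}\Big\{\sum_i\psi_i\big(\theta d_i(\theta)\big)-\frac{N_0\theta^2}4\Big\},\\
d_i(\theta)&=\min\bigg\{\sqrt{\frac{\En_i}{\epsilon_i(1-\epsilon_i)}},\ \frac2\theta\ln\frac{1-\epsilon_i}{\epsilon_i}\bigg\}.
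\end{align*}
The design for $N$ sensors reduces to a search over one number. Each sensor has a cap on its constellation distance, and the cap is lower for noisier sensors. Thus the unused power found in Case~III of~\cite{STA} also appears in large networks with feedback.

\subsection{Energy Threshold vs. Sensor Noise}
Let all $\epsilon_i=\epsilon$, and let $d(\cdot\|\cdot)$ be the binary relative entropy. For any priors, \eqref{binaryThreshold} becomes
\begin{equation}\label{bsc}
\frac{\En^*}{N_0}=\epsilon(1-\epsilon)\max_{\epsilon\le q\le1/2}\frac{d(\frac12\|\epsilon)-d(q\|\epsilon)}{(1-\epsilon-q)^2}.
\end{equation}
Substitute $q=\epsilon+y(\frac12-\epsilon)$ and let $\epsilon\to\frac12$. The right side tends to
\begin{equation*}
\max_{0\le y\le1}\frac{1-y^2}{2(2-y)^2}=\frac16 .
\end{equation*}
Table~\ref{values} gives rounded values of~\eqref{bsc}. All are well below $N_0\ln2$, the minimum energy per bit for reliable communication by a single transmitter. This is possible because the sensors' signals add coherently.

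\begin{table}[htbp]
\caption{Threshold for Identical Binary Symmetric Sensors}
\label{values}
\centering
\begin{tabular}{||c||c|c|c|c|c|c||}
\hline\hline
$\epsilon$&0.01&0.05&0.10&0.15&0.30&$\to0.5$\\ \hline
\rule{0pt}{2.6ex}$\En^*/N_0$&0.019&0.059&0.090&0.112&0.151&$1/6$\\ \hline\hline
\end{tabular}
\end{table}

\section{Conclusions and Future Work}\label{conclusions}
With noiseless feedback, conditionally independent sensors of a binary source can come within a fixed factor of any nonzero centralized error probability at an expected energy that does not grow with the network. For regular informative networks, with any fixed number of hypotheses, the asymptotically necessary and sufficient energy is $\En^*$. Two feedback messages attain it, and neither more bandwidth nor more interaction lowers it. Without feedback, the required energy is linear in $N$.

The model assumes coherent transmission and free, noiseless feedback. The protocols also rely on rare transmissions at high energy, and Theorem~\ref{nofeedback} shows that almost sure individual budgets would remove the gain. The threshold results are asymptotic, and their remainder terms are too weak to predict performance for small $N$. We have not optimized the constant or the dependence on $\delta$ in Theorem~\ref{universal}.

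Several questions remain open. The converse is proved only for finite alphabets, and we expect~\eqref{binaryThreshold} to hold for Gaussian observations as well. It would be useful to know how the threshold changes when the feedback link is noisy and its energy is charged. Finally, Theorem~\ref{threshold} does not describe the error probability when $\En-\En^*$ tends to zero.

\appendices
\section{Proof of Proposition~\ref{central}}\label{appCentral}
Write $\mu=\mu_{jk}$ and $\ell_i=\ln(P_{k,i}/P_{j,i})$, so that $|\ell_i|\le\ln(1/\eta)$. We have $\mu(0)=\mu(1)=0$, $|\mu'|\le N\ln(1/\eta)$ and $\mu(s)\ge\eta N$. This gives the bounds on $s$, and hence $\mu'(s)=0$.

For $u\in[0,1]$, let $Q^u$ be the product law with $Q_i^u\propto P_{j,i}^{1-u}P_{k,i}^u$. Then $\eta\le Q_i^u\le1$, and $-\mu''(u)=\sum_i\mathrm{Var}_{Q_i^u}(\ell_i)$. Therefore $-\mu''(u)\le-\mu''(s)/\eta$. Taylor's theorem at $s$ gives $\eta N\le\mu(s)-\mu(0)\le-\mu''(s)/(2\eta)$. Thus, under $Q^s$, the sum $\sum_i\ell_i$ has mean zero and variance $\Theta(N)$. For $N$ large in terms of $m$, the sum $U=\sum_{i\notin J}\ell_i$ has variance $\Theta(N)$ and mean at most $\sqrt N$ in absolute value.

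The sum in the proposition equals
\begin{equation*}
\exp\Big(-\sum_{i\notin J}\mu_{jk,i}(s)\Big)\,E_{Q^s}\big[\min\{e^{-sU},e^{(1-s)U}\}\big],
\end{equation*}
and the minimum lies between $e^{-|U|}$ and $e^{-s_0|U|}$.

We apply the Berry--Esseen theorem~\cite[Sec.~XVI.5]{Feller}. If independent summands lie within $a$ of their means and have total variance $v$, the distribution function of their sum is within $6a/\sqrt v$ of the Gaussian one with the same mean and variance. It follows that $U$ falls in any unit interval with probability $O(N^{-1/2})$. It also follows that $|U|\le K_1$ with probability at least $N^{-1/2}$, for a large enough $K_1$ depending only on $\eta$. The expectation is therefore $\Theta(N^{-1/2})$.

For the last claim, take $J$ empty. The error probability $\Pc$ is at least the largest, and at most the sum, of the quantities $\sum_\bx\min\{p_jP_j(\bx),p_kP_k(\bx)\}$ over $j<k$. \hfill$\blacksquare$

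\section{Proof of Proposition~\ref{moments}}\label{appMoments}
By the Cauchy--Schwarz inequality,
\begin{equation*}
p_0p_1e^{-2b}\le\int\min_j(p_j\,dP_j)\int\max_j(p_j\,dP_j)\le\Pc .
\end{equation*}
Fix $i$. Let $q_0,q_1$ be densities of $P_{0,i},P_{1,i}$, and put $\beta=e^{-b_i}$. Then $\int(\sqrt{q_1}-\sqrt{q_0})^2=2(1-\beta)\le2b_i$. Inequality~\eqref{m1} follows from
\begin{align*}
(\sqrt{q_1}-\sqrt{q_0})^2&=\max(q_0,q_1)\big(1-e^{-|\ell_i|/2}\big)^2\\
&\ge\tfrac17\,q_j\min(\ell_i^2,1).
\end{align*}

Let $v=e^{\ell_i/2}/\beta$, so that $e^{\phi_i}=\max(v,\frac14)$, $E_0v=1$ and $E_0v^2\le\beta^{-2}$. Since $\frac14(1-\beta v)^2\ge\frac14-v$,
\begin{equation*}
E_0[e^{\phi_i}]\le1+\tfrac14E_0(1-\beta v)^2\le1+\tfrac12(1-\beta)\le e^{b_i/2}.
\end{equation*}
The inequality $\ln^2y\le(y-1)^2/y$ for $y>0$ gives $\phi_i^2\le4\min\{(v-1)^2,|v-1|\}$. Hence $E_0[\phi_i^2]\le4\min\{e^{2b_i}-1,2\}\le16b_i$. This proves~\eqref{m2}.

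Finally, $h_i=(q_1-q_0)/(q_1+q_0)$. So $E_0h_i+E_1h_i=0$, and
\begin{equation*}
E_1h_i-E_0h_i=E_0h_i^2+E_1h_i^2=\int\frac{(q_1-q_0)^2}{q_1+q_0}.
\end{equation*}
The integral is at least $2(1-\beta)\ge2b_i/(1+b_i)$, which proves~\eqref{m3}. \hfill$\blacksquare$

\end{document}
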